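# The Complexity of Planning and Replanning with Coin-Toss Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith, Littman, and Mundhenk proved that evaluating a small plan in a succinct probabilistic domain is PP-complete, and that deciding whether a good one exists is NP$^{\rm PP}$-complete. We extend these theorems to every level C$_k$P of the counting hierarchy, and we obtain hardness from much weaker actions. For an agent that plans in $k$ stages, plan existence is NP$^{{\rm C}_k{\rm P}}$-complete. This holds even if each action, regardless of the state, tosses one fair coin and makes at most two propositions true. For totally ordered stages, the number two is optimal for every $k$ unless the counting hierarchy collapses. Evaluating a plan that leaves $k-1$ choices to execution time is C$_k$P-complete, even with one proposition per outcome.

## 1 INTRODUCTION

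A probabilistic planner must choose actions with uncertain effects so that a goal is reached with a prescribed probability. For succinctly described domains, Goldsmith, Littman, and Mundhenk (1997, Theorems 2.1 and 2.2) showed that evaluating a totally ordered or acyclic plan is PP-complete, and that the existence problem for small plans of these types is NP$^{\rm PP}$-complete. Full proofs appear in Littman, Goldsmith, and Mundhenk (1998). For arbitrary plans of polynomial depth, existence is PSPACE-complete (Littman 1997).

These results leave two questions. An agent seldom commits to one small plan for its whole life; it plans, acts, and plans again. What does each further round of planning cost? Also, the reductions use actions that inspect the state and evaluate a formula. How much of the difficulty comes from such powerful actions?

We answer the questions together. Our main result, Theorem 4.1, is that planning in $k$ stages is NP$^{{\rm C}_k{\rm P}}$-complete, so each stage adds one level of the counting hierarchy. Hardness requires no preconditions, conditional effects, or delete effects, and only two add effects per outcome. Already for $k=1$, this strengthens the original theorem. With one add effect and totally ordered stages, the problem drops by at least a full level.

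Restrictions on operators were studied for deterministic planning by Bylander (1994). Our domains are a form of stochastic set cover (Goemans & Vondrák 2006), for which bounded numbers of adaptive rounds have been studied through approximation ratios (Agarwal, Assadi, & Khanna 2019; Ghuge, Gupta, & Nagarajan 2021). With one add effect, plan evaluation amounts to counting sink-free orientations. That problem is #P-complete (Bubley & Dyer 1997), although it has an approximation scheme on graphs of minimum degree three (Anand et al. 2025). Hardness of counting does not give the many-one reductions to a single threshold that we need. Curticapean (2016) overcame a related obstacle for testing whether two graphs have equally many perfect matchings.

Wagner (1986) and Torán (1991) describe the counting hierarchy by nested threshold quantifiers, and Fan and Jiang (2024) add such quantifiers to stochastic satisfiability in order to express it. A planning problem has only one threshold, at the very end. When an adversary takes the place of chance, $k$-stage problems climb the polynomial hierarchy instead (Goerigk, Lendl, & Wulf 2022).

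### 1.1 REPRESENTING DOMAINS

A domain is a tuple $M=\langle\mathcal S,s_0,\mathcal A,t,\mathcal G\rangle$ of states, initial state, actions, transition probabilities, and goal states. In a *succinct* domain, states are assignments to propositions, a circuit outputs $t(s,a,s')$ in binary, and another circuit recognizes $\mathcal G$. States are observable, and execution ends at a goal state.

In a *coin domain*, an action is a pair $(H,T)$ of sets of propositions. It tosses a fair coin and makes all of $H$ true on heads, or all of $T$ true on tails. Nothing else changes. Every action is always applicable and may be repeated. All propositions start false, and the goal is to make them all true. The domain has *width* $w$ if every $H$ and $T$ has at most $w$ members. The sets may be empty or equal.

Coin domains translate into succinct domains in polynomial time.

### 1.2 EXAMPLE DOMAIN

A child wants **sand**, a **shell**, and a **pebble**. The action scoop yields sand and a shell on heads, and sand and a pebble on tails. Two other actions fetch a shell and a pebble, respectively, with certainty. This domain has width two.

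The best two-step plan succeeds with probability $1/2$. A child who scoops, looks, and then plans again succeeds with certainty in two steps. Thus the timing of actions matters even though they commute. Section 4 builds on this example.

### 1.3 TYPES OF PLANS

A *totally ordered* plan is a list of actions. An *acyclic* plan is a loop-free finite-state controller that picks its next step from the observed state. We require its branching tests to be circuits of size bounded by a fixed polynomial in the input length. The *size* of a plan is its number of steps.

A plan may also contain *open steps*. An open step carries a menu of actions, and the agent selects one when it gets there. The value of such a plan is its success probability under optimal selections. Open steps occur only in Section 3.

A *$k$-stage plan* is executed as follows. At the start of each of $k$ stages, the agent examines the history and announces a totally ordered or acyclic plan, possibly empty, which then runs to its end. The *budget* is $z$ if the sizes of the announced plans sum to at most $z$ in every execution. The rule producing the announcements is unrestricted, since it stands for a new call to the planner. A one-stage plan with budget $z$ is an ordinary plan of size at most $z$.

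### 1.4 DECISION PROBLEMS

*Plan evaluation* asks whether a given plan has value at least a given rational $\theta$. *Plan existence* asks, given $M$, $\theta$, and a budget $z$ in unary, whether some plan of the specified type has value at least $\theta$. The number $k\ge1$ is fixed unless stated otherwise. All reductions are polynomial-time many-one reductions.

### 1.5 COMPLEXITY BACKGROUND

The counting hierarchy is defined by ${\rm C}_0{\rm P}={\rm P}$ and ${\rm C}_{k+1}{\rm P}={\rm PP}^{{\rm C}_k{\rm P}}$.

Let ${\rm Gap}_k$ consist of the functions $f(w)=\sum_r a(w,r)$, where $r$ ranges over the strings of some polynomial length and the integer $a(w,r)$ is computable in polynomial time with an oracle in C$_{k-1}$P. These are relativized GapP functions (Fenner, Fortnow, & Kurtz 1994). They are closed under differences, products, and uniform exponential sums. A set is in C$_k$P exactly when it has the form $\{w:f(w)>0\}$ with $f\in{\rm Gap}_k$. By binary search, every ${\rm Gap}_k$ function is computable in polynomial time with a C$_k$P oracle.

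Toda's (1991) theorem ${\rm PP}^{\rm PH}\subseteq{\rm P}^{\rm PP}$ relativizes, and so

$$
{\rm PP}^{{\rm NP}^{{\rm C}_i{\rm P}}}\subseteq{\rm P}^{{\rm C}_{i+1}{\rm P}}\qquad(i\ge0).\tag{1}
$$

For a Boolean circuit $C$, deciding whether $\Pr_r[C(r)=1]>1/2$ is the PP-complete problem MAJSAT. Deciding whether some $x$ has $\Pr_r[C(x,r)=1]>1/2$ is the NP$^{\rm PP}$-complete problem E-MAJSAT (Littman, Goldsmith, & Mundhenk 1998).

### 1.6 SUMMARY OF RESULTS

Table 1 lists the results. In each completeness entry, membership holds for all succinct domains and hardness holds for the domains shown.

Table 1: Complexity results.

| plans | domains | evaluation | existence | reference |
|---|---|---|---|---|
| totally ordered, acyclic | succinct | PP-complete | NP$^{\rm PP}$-complete | Goldsmith et al. (1997) |
| totally ordered, acyclic | width 2 | PP-complete | NP$^{\rm PP}$-complete | Section 2 |
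| totally ordered | width 1 | PP-complete | in NP | Section 2 |
| $k-1$ open steps | width 1 | C$_k$P-complete | — | Section 3 |
| $k$ stages | width 2 | — | NP$^{{\rm C}_k{\rm P}}$-complete | Section 4 |
| $k$ totally ordered stages | width 1 | — | in NP$^{{\rm C}_{k-1}{\rm P}}$ | Section 4 |

## 2 TOTALLY ORDERED AND ACYCLIC PLANS

Consider a totally ordered plan in a domain of width one. Its *graph* $G$ has the propositions as vertices, and joins distinct $u,v$ if some step has outcomes $\{u\}$ and $\{v\}$. Let $q_v$ be the probability that no step adds $v$ when all steps are executed. For a graph with vertex weights $q_v$, put

$$Z(G)=\sum_{S\text{ independent in }G}\ \prod_{v\in S}(-q_v).$$

The next lemma is the familiar extremal case of Shearer's (1985) formula.

**Lemma 2.1** *The plan adds every member of a set $U$ with probability $Z(G[U])$.*

**Proof** Apply inclusion–exclusion to the set $S\subseteq U$ of missed propositions. The two ends of an edge cannot both be missed. If $S$ is independent, no step involves two of its members, so they are missed independently. ∎

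All our hardness results rest on the following encoding.

**Lemma 2.2** *Given a circuit $C(x,r)$ with $x\in\{0,1\}^p$, and $k$ in unary, one can construct in polynomial time*

- *a coin domain of width one with distinguished propositions $u_i^0,u_i^1$ for $1\le i\le p$,*
- *a totally ordered plan $P_C$, and*
- *rationals $\alpha$ and $\beta>0$,*

*such that for every $x$, the plan $P_C$, started with exactly $u_1^{x_1},\dots,u_p^{x_p}$ true, succeeds with probability*

$$f(x)=\alpha+\beta\Pr_r[C(x,r)=1]\ \ge\ 1-2^{-k}.$$

**Proof** Let $N(x)$ count the $r$ with $C(x,r)=1$. We express $N(x)$ through a product of affine forms, remove the negative coefficients, and realize the result as a graph.

*Affine forms.* Assume that $C$ consists of $\gamma$ NAND gates. Call the inputs and gates *wires*, and let there be $\nu$ of them. Create two vertices $w^0,w^1$ for each wire $w$. Those of the input $x_i$ are $u_i^0,u_i^1$. Let $W$ be the set of these $2\nu$ vertices, and let $W_x=W\setminus\{u_1^{x_1},\dots,u_p^{x_p}\}$.

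For $S\subseteq W$, put $\xi_v=1$ if $v\notin S$ and $\xi_v=0$ otherwise. Read $\xi_{w^1}$ as the value of $w$. Let $\ell_1,\dots,\ell_m$ be the following affine forms in $\xi$:

- two copies of $\xi_{w^1}-\xi_{w^0}$ for each wire $w$;
- the forms $s,\ s-1,\ 4-s,\ 5-s$ for each gate $c={\rm NAND}(a,b)$, where $s=\xi_{a^1}+\xi_{b^1}+2\xi_{c^1}$;
- the value of the output wire.

A gate is correct exactly when $s\in\{2,3\}$. Its four forms then multiply to 12, and otherwise to 0. Hence $\prod_i\ell_i$ is $12^\gamma$ if $S$ contains one vertex of each pair and describes an accepting computation, and is 0 otherwise. The condition $S\subseteq W_x$ fixes the first inputs to $x$. For an indeterminate $\lambda$, we obtain

$$\sum_{S\subseteq W_x}(-\lambda)^{|S|}\prod_{i=1}^m\ell_i(\xi)=(-\lambda)^\nu12^\gamma N(x).\tag{2}$$

*Positive coefficients.* Put $B=5m$. For a tuple $g=(g_1,\dots,g_m)$ of affine forms whose coefficients, including constant terms, are integers in $[-B,B]$, define

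$$F_x(g)=\sum_{S\subseteq W_x}(-\lambda)^{|S|}\prod_{i=1}^m\Big(1-\lambda\Big[B+B\sum_{v\in W}\xi_v+g_i(\xi)\Big]\Big).$$

When $g=0$, a summand depends only on $|S|$. So $F_0:=F_x(0)$ is independent of $x$ and is easy to compute.

As a function of $d$, the quantity $F_x(d\ell_1,\dots,d\ell_m)$ is a polynomial of degree at most $m$. Its coefficient of $d^m$ is $(-\lambda)^m$ times (2). Interpolating in the manner of Valiant (1979), we take the $m$th finite difference:

$$\sum_{d=0}^m(-1)^{d+\nu+1}\binom md F_x(d\ell_1,\dots,d\ell_m)=-m!\,12^\gamma\lambda^{m+\nu}N(x).\tag{3}$$

Now $F_x$ is affine in each $g_i$, so its value at $g_i=0$ is the mean of its values at $g_i$ and $-g_i$. Starting from $F_x(0)$ and applying this for $i=1,\dots,m$ in turn gives

$$-F_x(g)=-2^mF_0+\sum_{i=1}^m2^{m-i}F_x(g_1,\dots,g_{i-1},-g_i,0,\dots,0).$$

Substitute this identity for each term of (3) that has a negative coefficient, and split the positive coefficients into powers of two. The result is

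$$\sum_{j=1}^Jc_jF_x(g^{(j)})=c_0F_0-m!\,12^\gamma\lambda^{m+\nu}N(x).\tag{4}$$

Here $J$ is polynomial, $c_0$ is an integer, and $c_1,\dots,c_J$ are powers of two with $O(m)$ bits. Neither these numbers nor the tuples $g^{(j)}$ depend on $x$ or $\lambda$.

*The graph.* Begin with $W$ as an independent set and add disjoint cliques $Q_1,\dots,Q_m$. Each $Q_i$ has $2B$ vertices of type $v$ for every $v\in W\cup\{*\}$. Join each vertex of type $v\in W$ to $v$. Give all vertices so far weight $\lambda$.

Next add a clique of *hubs* $h_1,\dots,h_J$, where $h_j$ has weight $c_j\lambda$. Write $g^{(j)}_i=e_*+\sum_v e_v\xi_v$. Join $h_j$ to all of $Q_i$ except for $B+e_v$ vertices of each type $v\in W\cup\{*\}$. Call the resulting graph $G$, and let $G_x$ be $G$ without $u_1^{x_1},\dots,u_p^{x_p}$.

An independent set of $G_x$ contains at most one hub. The rest of it is a set $S\subseteq W_x$ together with at most one vertex from each $Q_i$. The sets without a hub contribute

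$$Z_0=\sum_{S\subseteq W_x}(-\lambda)^{|S|}\big(1-2B\lambda(1+2\nu-|S|)\big)^m,$$

which again is independent of $x$ and easy to compute. The sets containing $h_j$ contribute $-c_j\lambda F_x(g^{(j)})$. By (4),

$$Z(G_x)=(Z_0-\lambda c_0F_0)+m!\,12^\gamma\lambda^{m+\nu+1}N(x).\tag{5}$$

*The plan.* Let $G$ have $n$ vertices, with total weight $\lambda\sigma$. Set $\lambda=2^{-D}$, where $D=n+k+\lceil\log_2\sigma\rceil$. Each vertex $v$ now has weight $2^{-d_v}$ for an integer $d_v$ with $n\le d_v\le D$.

The plan $P_C$ has one step $(\{u\},\{v\})$ for each edge $uv$. It also has enough steps $(\{v\},\emptyset)$ that $v$ occurs in exactly $d_v$ steps. Its graph is $G$, and its numbers $q_v$ are the prescribed weights. Lemma 2.1 and (5) give the formula for $f$. The union bound gives $1-f(x)\le\lambda\sigma\le2^{-k}$. ∎

**Theorem 2.1** *Plan evaluation for totally ordered and acyclic plans is PP-complete in coin domains of width one.*

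**Proof** Membership is due to Goldsmith, Littman, and Mundhenk (1997). For hardness, apply Lemma 2.2 with $p=0$ to a MAJSAT instance, and take $\theta=\alpha+\beta(1/2+2^{-|r|})$. ∎

**Theorem 2.2** *Plan existence for totally ordered and acyclic plans is NP$^{\rm PP}$-complete in coin domains of width two.*

**Proof** Membership is again known. Apply Lemma 2.2 to an E-MAJSAT instance. Turn each step of $P_C$ into a separate action that also adds a new proposition of its own, its *token*, on both outcomes. For each $i$, create one more token and two deterministic actions, which add that token together with $u_i^0$ or $u_i^1$, respectively. Let $z$ be the number of tokens.

A successful execution uses exactly one action for each token. In particular, it visits every step of the plan. A directed acyclic graph has at most one Hamiltonian path, so an acyclic plan does no better than some totally ordered plan. The best value is therefore $\max_x f(x)$. Use the threshold from Theorem 2.1. ∎

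Since the actions commute, the same hardness holds for partially ordered plans, whether they are judged by their best, worst, or average ordering.

The second add effect is needed. With only one, some plans are hard to evaluate, but there is always an optimal plan that is easy to evaluate.

**Theorem 2.3** *Plan existence for totally ordered plans in coin domains of width one is in NP, from any initial state.*

**Proof** Let $U$ be the set of false propositions. Among the optimal plans within the budget, take one whose graph $G$, restricted to $U$, has the fewest edges. We claim that $G$ has no even cycle.

First, deleting edges while keeping the weights cannot decrease $Z$. For an edge $uv$, sorting independent sets by whether they contain both ends gives

$$Z(G-uv)=Z(G)+q_uq_vZ(G-N[u]-N[v]),$$

where $N[\cdot]$ is the closed neighborhood. By Lemma 2.1, $Z$ is nonnegative on all induced subgraphs of $G$. Applying the identity to each of them shows that deleting $uv$ decreases none of these values. They remain nonnegative, so the argument can be repeated.

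Suppose that $G$ has an even cycle, and color its edges alternately red and blue. Let $\mu$ be the least number of steps devoted to any red edge. Remove $\mu$ steps from each red edge and add $\mu$ steps to each blue edge. The length of the plan and all $q_v$ are unchanged. No edge appears and at least one disappears. The new plan is thus optimal and has fewer edges, a contradiction.

In a graph without even cycles, every block is a vertex, an edge, or a cycle. Such a graph has treewidth at most two, so $Z$ can be computed in polynomial time by dynamic programming. An NP machine guesses a plan, checks this block structure, and compares $Z$ with $\theta$. ∎

## 3 PLANS WITH OPEN STEPS

For a circuit $C$ with blocks of inputs $X_1,Y_1,\dots,X_k,Y_k$, define

$${\rm val}(C)=\max_{X_1}\mathbb E_{Y_1}\cdots\max_{X_k}\mathbb E_{Y_k}\,C,$$

where the expectations are uniform. This is stochastic satisfiability (Papadimitriou 1985) with $k$ rounds. The next lemma shows that maximizing over one bit can replace a threshold quantifier. It uses the standard device of guessing exact counts and verifying them (Torán 1991).

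**Lemma 3.1** *Deciding whether ${\rm val}(C)\ge\theta$ is NP$^{{\rm C}_k{\rm P}}$-hard. It is C$_k$P-hard even if $X_1$ is empty and each of $X_2,\dots,X_k$ is a single bit.*

**Proof** Let a clocked polynomial-time machine compute an integer $a(w)$ with the oracle $\{y:g(y)>0\}$, where $g\in{\rm Gap}_j$. We may assume that its number of queries depends only on $|w|$. Let $v$ be a list of guesses for the values of $g$, written in a fixed-width binary format that represents each possible value once.

Run the machine, answering the $i$th query by whether $v_i>0$. This produces queries $y_i$ and an output $a'(w,v)$ in polynomial time. Put

$$e(w,v)=\sum_i\big(g(y_i)-v_i\big)^2.$$

Then $e$ is a nonnegative function in ${\rm Gap}_j$. It vanishes for exactly one $v$, and for that $v$ we have $a'(w,v)=a(w)$. If $K=2^{{\rm poly}(|w|)}$ bounds $|a'|$, it follows that

$$a(w)+K=\sum_v\max\big\{0,\ (a'(w,v)+K)(1-e(w,v))\big\}.$$

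Subtract $K$ from both arguments of the maximum in the term for one fixed $v$. This gives $a(w)=\sum_v\max_{b\in\{0,1\}}h(w,v,b)$ with $h\in{\rm Gap}_j$.

Apply this to the summands of a ${\rm Gap}_{j+1}$ function and merge the two outer sums. By induction, every $\phi\in{\rm Gap}_k$ can be written as

$$\phi(w)=\sum_{r_1}\max_{b_2}\sum_{r_2}\cdots\max_{b_k}\sum_{r_k}\psi(w,r_1,b_2,\dots,r_k),$$

where the $b_i$ are bits and $\psi$ is a polynomial-time integer function.

Membership in a C$_k$P set has the form $\phi(w)\ge1$. For a set in NP$^{{\rm C}_k{\rm P}}$, apply the first construction to a verifier with witness $y$ and output in $\{0,1\}$. Membership becomes $\max_{y,v}(a'-e)\ge1$, where $a'-e\in{\rm Gap}_k$. In this case take $X_1=(y,v)$.

Finally, let $K'$ be a power of two bounding $|\psi|$. Append a uniform integer $n\in[0,2K')$ to the last block, and let $C$ test whether $n<\psi+K'$. If the nested expression equals $A$, then

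$${\rm val}(C)=\frac{2^{-(|r_1|+\dots+|r_k|)}A+K'}{2K'}.$$

Setting $A=1$ gives the required threshold. ∎

Given such a circuit, we apply Lemma 2.2 with $r=Y_k$ and $x=(X_1,Y_1,\dots,Y_{k-1},X_k)$. Because $\beta>0$,

$$V^*:=\max_{X_1}\mathbb E_{Y_1}\cdots\mathbb E_{Y_{k-1}}\max_{X_k}f(x)=\alpha+\beta\,{\rm val}(C).\tag{6}$$

**Theorem 3.1** *Plan evaluation for totally ordered and acyclic plans with at most $k-1$ open steps is C$_k$P-complete in succinct domains. Hardness holds in coin domains of width one, with two actions on each menu.*

**Proof** For hardness, take $C$ as in the second part of Lemma 3.1. The plan goes through the bits of $x$ in order. For a random bit $x_i$, it executes $(\{u_i^0\},\{u_i^1\})$. For a maximized bit, it has an open step that adds either $u_i^0$ or $u_i^1$ with certainty. It then executes $P_C$. Its value is $V^*$.

For membership, all probabilities involved have a common denominator $2^{\rm poly}$, which we suppress. We show by induction that the value from a given state and step is in ${\rm Gap}_{j+1}$ if at most $j$ open steps remain reachable. For $j=0$, sum the probabilities of the successful trajectories.

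For $j>0$, sum over the trajectories that run to termination or to the first open step. At that step, the value of each action on the menu is in ${\rm Gap}_j$, by induction and summation over next states. The largest of these values is computable with a C$_j$P oracle. Hence the whole sum is in ${\rm Gap}_{j+1}$. Taking $j=k-1$ puts the comparison with $\theta$ in C$_k$P. ∎

## 4 MULTISTAGE PLANS

In Theorem 3.1, the given plan fixes the order of choices and coin tosses. A planner that builds its own stages would like to toss early and choose late. We have no preconditions or delete effects with which to forbid this. Instead, we make it risky.

A *line* of length $L\le k$ has nodes $1,\dots,L$ and $2L-1$ *private* propositions. These are a token and a pair $e_i^0,e_i^1$ for each $i<L$. Each node is a small family of actions, specified as follows.

- If $i<L$, node $i$ adds $e_i^c$, where $c$ is the outcome of its coin.
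- If $i>1$, node $i$ has one version for each *guess* $g\in\{0,1\}$, which adds $e_{i-1}^{1-g}$.
- One end node adds the token. The other end node has a *payload*, an effect of width one on propositions outside the line. If $L=1$, the single node does both.

A payload at node $L$ may use that node's coin. A payload at node 1 of a longer line is deterministic. We allow two versions of a deterministic payload, between which the planner chooses. Every outcome adds at most two propositions. If nodes $i$ and $i+1$ are executed once each, they add both $e_i^0$ and $e_i^1$ exactly when the guess equals the coin.

View one line as a game of $k$ rounds. In each round the planner announces a list of actions of the line, and an adversary then sets their coins. The planner wins if it makes all private propositions true using at most $L$ actions in total. A *position* is the record of play just after an announcement. It is *lost* if the adversary has a winning strategy from there.

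**Lemma 4.1** *As long as no position is lost, the payload node is announced at most once. If it is node $L$, this happens in round $L$ or later. If it is node 1, this happens in round $k-L+1$ or earlier.*

**Proof** The planner has a winning strategy from the current position. Following it extends the play to a win that contains no lost position. Suppose that the payload node is executed in this play.

That node adds one private proposition, and every other node adds two. Since $2L-1$ propositions are covered by at most $L$ actions, none is added twice. So the token node is executed once, and any two consecutive nodes are executed twice in total. Hence every node is executed exactly once.

Suppose that node $i+1$ is executed in a round no later than node $i$. Consider the position in which node $i$ is announced. The adversary sets its coin opposite to the guess of node $i+1$. Whenever any node is executed again, the adversary repeats that node's first coin.

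Call an execution of node $a>1$ *useful* if it adds a member of $\{e_{a-1}^0,e_{a-1}^1\}$ that node $a-1$ never adds. To beat this adversary, the planner needs a useful execution of each of the nodes $2,\dots,L$. It also needs either an execution of node 1 or a second useful execution of node 2. These are $L$ actions, and the wrong guess is not among them. The position was therefore lost, a contradiction.

Thus the nodes are executed in strictly increasing rounds, which gives both bounds. ∎

**Theorem 4.1** *For every $k\ge1$, plan existence for $k$-stage plans in succinct domains is NP$^{{\rm C}_k{\rm P}}$-complete, whether the stages are totally ordered or acyclic. Hardness holds in coin domains of width two.*

**Proof** *Construction.* Take $C$ from Lemma 3.1, and take $P_C$, $f$, and $V^*$ as in (6). Keep the propositions of Lemma 2.2. The only actions are those of the following lines.

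- Each step of $P_C$ is the payload at the last node of a line of length $k$.
- Each bit $x_i$ in $Y_j$, for $j<k$, has a line of length $j$. Its last node has payload $(\{u_i^0\},\{u_i^1\})$.
- Each bit $x_i$ in $X_j$ has a line of length $k-j+1$. Its first node adds $u_i^0$ or $u_i^1$, as the planner chooses.

Let $z$ be the sum of the lengths. We show that the optimal value is exactly $V^*$. Hardness then follows from (6).

*The value is at least $V^*$.* Execute each line at one node per stage. Lines of the first two kinds start in stage 1, and lines for $X_j$ start in stage $j$. Every guess concerns a coin that has already been seen, so all private propositions become true. The block $X_j$ is chosen after $Y_1,\dots,Y_{j-1}$ are seen, and $P_C$ is executed in stage $k$. Optimal choices give value $V^*$.

*The value is at most $V^*$.* A line of length $L$ needs at least $L$ actions. So a successful execution gives each line exactly its length in actions, and visits every step of every announced plan. As in Theorem 2.2, we can replace each acyclic plan by its Hamiltonian path. Executions in which there is no such path, or in which the original plan would leave it, fail anyway. We may thus assume totally ordered stages.

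Fix a $k$-stage plan. Let $\tau$ be the first stage whose announcement puts some line in a lost position, with $\tau=\infty$ if there is none. From such a position, the execution fails if the line's coins follow the adversary's winning strategy. It also fails if the line receives more than $L$ actions, so at most $L\le k$ coins matter. Consequently,

$$\Pr[\text{success and }\tau\le k]\le(1-2^{-k})\Pr[\tau\le k].\tag{7}$$

Toss all coins in advance. For each line of the first two kinds, reserve one coin for the first execution of its payload node, and call all remaining coins *auxiliary*. The reserved coins define $Y_1,\dots,Y_{k-1}$ and an outcome of $P_C$, whether or not the payloads are ever executed. Give each bit of each $X_j$ the value chosen by the planner if its payload is executed before stage $\tau$, and the value 0 otherwise. This defines a random assignment $x$.

By Lemma 4.1, the following hold in all stages before $\tau$. No payload is repeated. No bit of $Y_j$ is tossed before stage $j$. No bit of $X_j$ is chosen after stage $j$. No step of $P_C$ is executed before stage $k$.

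It follows that the positions in stages up to $\min(j,\tau)$, and hence $X_j$, depend only on the auxiliary coins and $Y_1,\dots,Y_{j-1}$. For fixed auxiliary coins, this is a legal way to make the choices in (6). Therefore $\mathbb E f(x)\le V^*$.

It also follows that $(\tau,x)$ is independent of the coins reserved for $P_C$. If $\tau=\infty$, success requires those coins, together with $u_1^{x_1},\dots,u_p^{x_p}$, to cover all propositions of Lemma 2.2. This remains true if some payloads are omitted. Thus

$$\Pr[\text{success and }\tau=\infty]\le\mathbb E\big[f(x)\mathbf 1_{\tau=\infty}\big].$$

Since $f\ge1-2^{-k}$, the right side of (7) is at most $\mathbb E[f(x)\mathbf 1_{\tau\le k}]$. Adding the two bounds gives $\Pr[\text{success}]\le\mathbb E f(x)\le V^*$.

*Membership.* Let $V_j(s,h)$ be the optimal value from state $s$ with $j$ stages and budget $h$. Then $V_0$ is the indicator of the goal, and

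$$V_j(s,h)=\max_{|P|\le h}\ \sum_\rho\Pr[\rho]\;V_{j-1}\big({\rm end}(\rho),h-|P|\big),\tag{8}$$

where $\rho$ ranges over the trajectories of $P$ from $s$. If transition probabilities have $b$ fractional bits, $V_j(s,h)$ is a multiple of $2^{-bh}$.

Let $\Lambda_j$ be the problem of comparing $V_j$ with a threshold. Binary search computes $V_{j-1}$ exactly with oracle $\Lambda_{j-1}$. For a given $P$, comparing the sum in (8) with a threshold is therefore in PP$^{\Lambda_{j-1}}$. Guessing $P$ and using (1), we obtain

$$\Lambda_{j-1}\in{\rm NP}^{{\rm C}_i{\rm P}}\quad\Longrightarrow\quad\Lambda_j\in{\rm NP}^{{\rm C}_{i+1}{\rm P}}.\tag{9}$$

Since $\Lambda_0\in{\rm P}$, induction completes the proof. ∎

For totally ordered stages, the width in Theorem 4.1 cannot be reduced at any level.

**Theorem 4.2** *In coin domains of width one, plan existence for $k$ totally ordered stages is in NP$^{{\rm C}_{k-1}{\rm P}}$. It is not C$_k$P-hard unless the counting hierarchy collapses.*

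**Proof** For these domains, Theorem 2.3 gives $\Lambda_1\in{\rm NP}$. Applying (9) another $k-1$ times proves the first statement.

If the problem is C$_k$P-hard, then ${\rm C}_k{\rm P}\subseteq{\rm NP}^{{\rm C}_{k-1}{\rm P}}$. By (1), ${\rm C}_{k+1}{\rm P}\subseteq{\rm P}^{{\rm C}_k{\rm P}}$, and so ${\rm C}_{k+2}{\rm P}={\rm C}_{k+1}{\rm P}$. ∎

The construction in Theorem 4.1 takes time polynomial in $k$ and the size of $C$. With an unbounded number of rounds, comparing ${\rm val}(C)$ with a threshold is PSPACE-complete (Papadimitriou 1985). Recurrence (8) can be evaluated in polynomial space. This gives one more consequence.

**Corollary 4.1** *If $k$ is part of the input, in unary, plan existence for $k$-stage plans is PSPACE-complete, even in coin domains of width two.*

## 5 CONCLUSIONS

The PP and NP$^{\rm PP}$ bounds for small plans are the first members of two infinite families. Each open step raises plan evaluation by one level of the counting hierarchy, and each opportunity to replan does the same for plan existence. The full difficulty is present with actions that never read the state and never undo anything.

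Goldsmith, Littman, and Mundhenk observed that existence is usually NP$^{\mathcal C}$-complete when evaluation is $\mathcal C$-complete. For totally ordered plans in coin domains, this pattern begins at width two. At width one, evaluation is already PP-complete, but existence is in NP because a planner can avoid the plans that are hard to evaluate.

We have not determined the exact complexity of plan existence at width one, and Theorem 4.2 does not cover acyclic stages. Our reductions also rely on exponentially small differences in value, so they do not show that approximately optimal plans are hard to find in these domains.
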